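\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathrm H}
\newcommand{\zo}{\{-1,1\}}
\newcommand{\D}{\mathcal D}

\title{The Coin Problem Beyond Logarithmically Many Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coin problem, a streaming algorithm must output the majority of $n$ independent uniform bits. Braverman, Garg, Li, Wang, Woodruff and Zhang (STOC 2024) proved that with $k$ passes this takes $\Omega(\frac{\log n}{k})$ bits of memory. Their bound becomes trivial at $k=\log n$, as does every argument that treats the stream positions as players in a communication game. We prove lower bounds far past this point.
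\begin{enumerate}
\item For every $k\le 2^{(\log n)^{1-\varepsilon}}$, the $k$-pass space complexity of the coin problem is $\Theta(\frac{\log n}{k}+\log\log n)$.
\item With constant memory, $n^{\Omega(1)}$ passes are necessary. The previous bound was $\Omega(\log n)$, and $n^{O(1)}$ passes suffice by Barrington's theorem.
\end{enumerate}
For any fixed $c>0$, the $\Omega(\log\log n)$ memory bound and the $n^{\Omega(1)}$ pass bound hold even for advantage $n^{-1/2+c}$, and also for detecting a bias of $n^{-c}$. The proof removes one memory state from all passes at a time, at a cost that is linear in the number of passes.
\end{abstract}

\section{Introduction}

Extra passes over a stream can often replace memory. We study how far this exchange can go for counting.

\paragraph{Coin problem.} The stream consists of independent uniform bits $X_1,\dots,X_n\in\zo$, and the task is to output the sign of their sum. A counter does this with $O(\log n)$ bits, and Braverman, Garg and Woodruff \cite{BGW20} showed that this is optimal for one pass. Braverman, Garg, Li, Wang, Woodruff and Zhang extended the bound to several passes using a multi-pass notion of information complexity.

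\begin{theorem}[{\cite[Theorem 1.2 and Corollary 4.3]{BGL24}}]\label{thm:old}
For $k<\log n$, a $k$-pass algorithm that solves the coin problem with probability at least $0.999$ uses $\Omega(\frac{\log n}{k})$ bits of memory.
\end{theorem}

Later work carried multi-pass information complexity to learning problems \cite{LWZ25}, and studied the coin problem in the broadcast model \cite{KJ26} and the two-player model \cite{DS26}. To our knowledge, it has remained open whether $O(1)$ bits and $O(\log n)$ passes suffice. The classical $\Omega(n\log n)$ bound on the length of bounded-width branching programs for exact majority \cite{AM88,BPRS90} stops at the same point.

\paragraph{The obstacle at $\log n$ passes.} Suppose that each position of the stream could remember the states it received in earlier passes, as a player in a communication game can. Then one bit of memory and $\lceil\log(n+1)\rceil$ passes would count the ones exactly. Pass $i$ would carry the $i$-th binary digit of the running count, and each position would compute its carry from the lower digits it has already seen. So a lower bound beyond $\log n$ passes has to use the fact that positions remember nothing.

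\paragraph{Biased coins.} A second form of the problem is to detect that the bits have a small mean $\beta$. For one pass with $w$ states, the advantage is at most $\beta\cdot O(\log n)^{w-2}$, by work of Brody and Verbin \cite{BV10} and Steinberger \cite{Ste13}. Braverman, Garg and Zamir \cite{BGZ21} showed that the one-pass memory for $\beta=n^{-c}$ jumps from $\Theta(\log\log n)$ to $\Theta(\log n)$ at $c=1/3$. Simulating $k$ passes by one raises the number of states exponentially in $k$, so the bound of \cite{BV10,Ste13} gives nothing for $k\ge\log\log n$. Larger biases are named in \cite{BGL24} as a limitation of the method used there.

\subsection{Our Contributions}

Our main result determines the space complexity of the coin problem for a nearly polynomial range of passes.

\begin{theorem}[Multi-Pass Coin Problem]\label{thm:main}
Fix $\varepsilon\in(0,1)$ and let $1\le k\le 2^{(\log n)^{1-\varepsilon}}$. The least memory with which a $k$-pass algorithm can solve the coin problem with probability $0.999$ is
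\[
\Theta\Big(\frac{\log n}{k}+\log\log n\Big)\text{ bits.}
\]
\end{theorem}

The first term of the lower bound is Theorem~\ref{thm:old}, and the upper bound is a standard use of Chinese remaindering. The second term of the lower bound is new. It shows that passes beyond $\log n/\log\log n$ save at most a constant factor in this range. It follows from a trade-off that holds for all parameters.

\begin{theorem}[Pass--Memory Trade-off]\label{thm:tradeoff}
Let $n,w\ge2$ and $k\ge1$, and put
\[
\Delta=\big(400^{w}\,(k+\log n)\log n\big)^{w-1}.
\]
Every $k$-pass algorithm with $w$ memory states on a stream of $n$ bits satisfies the following.
\begin{enumerate}
\item It outputs the majority of uniform bits with probability at most $\frac12+\frac{2\Delta\log n}{\sqrt n}$.
\item For $|\beta|\le\frac12$, its acceptance probabilities on uniform bits and on independent bits of mean $\beta$ differ by at most $|\beta|\Delta$.
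\end{enumerate}
This holds even if the algorithm has a free random string and may consult the final states of all its earlier passes at no cost.
\end{theorem}

For fixed $w$, the quantity $\Delta$ is polynomial in $k$. The one-pass simulation mentioned above gives a bound that is doubly exponential in $k$.

\begin{corollary}[Small Advantage and Large Bias]\label{cor:lower}
Fix $c>0$. Suppose that a $k$-pass algorithm with $s$ bits of memory either computes majority with probability $\frac12+n^{-1/2+c}$, or distinguishes mean $0$ from mean $n^{-c}$ with constant advantage. Then
\[
s\ \ge\ \min\Big\{\tfrac12\log\log n,\ \log\frac{\log n}{\log 2k}\Big\}-O(1).
\]
Moreover, if $s$ is a constant, then $k\ge n^{c/2^s}$ for all large $n$.
\end{corollary}

By Barrington's theorem \cite{Bar89}, majority has a width-$5$ branching program of polynomial length. Spending one pass on each instruction gives an algorithm with three bits of memory and $n^{O(1)}$ passes. Hence for every constant $s\ge3$, the number of passes needed for the coin problem is $n^{\Theta(1)}$.

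We also obtain a bound for a counter under insertions and deletions. It is shown in \cite[Theorem 1.3]{BGL24} that approximating such a counter within a small constant factor takes $\Omega(\frac{\log n}{k})$ bits. Our bound allows a polynomial factor. The answer then fits in $O(1)$ bits, so the size of the output gives no lower bound.

\begin{theorem}[Multi-Pass Counter]\label{thm:counter}
Fix $\varepsilon\in(0,1)$ and let $k\le 2^{(\log n)^{1-\varepsilon}}$. Consider streams of at most $n$ unit updates to a counter that never becomes negative. A $k$-pass algorithm that approximates the final value within a factor $n^{1/5}$ with probability $2/3$ uses $\Omega(\log\log n)$ bits, even if its randomness is free.
\end{theorem}

\subsection{Technical Overview}

We bound the sum of the correlations between the output and the individual input bits. Once their start states are fixed, the $k$ passes can be run in parallel as one machine with $w^k$ states. A general machine of this size can count. We use the fact that this machine acts on its $k$ coordinates separately.

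\paragraph{Reversible passes.} Suppose first that every step permutes the states. The potential argument of \cite{BRRY14} gives a bound that is linear in the number of states, which here is $w^k$. However, the two transitions at any step differ by a permutation whose order divides $\lambda=\mathrm{lcm}(1,\dots,w)$, whatever $k$ is. So the transition graph of the step is a union of short cycles. Condition on the final state. On each cycle, the probabilities of the $+$ edges and of the $-$ edges have the same product, so their sums agree to first order. It follows that the bias of a bit is bounded by an entropy deficit, rather than by its square root as in Pinsker's inequality. The deficits add up by the chain rule, and the total bias is $O(\lambda^2k\log w)$ on average.

\paragraph{Removing a state.} For a general pass we follow a \emph{hole}, meaning a state that the pass is known not to occupy. A bijective step moves the hole, and any other step resets it to a state outside its image. This device comes from Zeiger's proof \cite{Zei67} of the Krohn--Rhodes theorem \cite{KR65}. The hole evolves by permutations and resets only, so the reversible bound extends to it.

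Now cut the stream into blocks and reveal how each block moves the holes. The blocks stay independent, and at the block boundaries every pass has only $w-1$ possible states. The revealed data do carry some information about the sum. To account for it, we use all dyadic block lengths and telescope. The reversible bound does not depend on the block length, so the $O(\log n)$ scales each cost the same.

Induction on the width with a logarithmic loss per state is the strategy of \cite{BV10,Ste13}, where a random restriction simplifies a single program. Our reduction resamples whole blocks instead, which lets it treat all passes together.

\subsection{Future Directions}

We do not determine the space complexity when $k$ lies between $2^{(\log n)^{1-o(1)}}$ and the polynomial given by Barrington's theorem. In particular, must the exponent $c/2^s$ in Corollary~\ref{cor:lower} decay with $s$? Our proof also needs all passes to read the stream in the same order. Removing this assumption would improve the length bounds of \cite{AM88,BPRS90}.

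\subsection{Organization}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:perm} treats programs made of permutations and resets. Section~\ref{sec:lower} proves the lower bounds and the application to counters, and Section~\ref{sec:upper} gives the upper bound.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the base-$2$ logarithm and measure the entropy $\Ent$ in nats. Unless stated otherwise, $X$ is a string of independent uniform signs. For $q\ge1$ let $\|Z\|_q=(\E|Z|^q)^{1/q}$. Conditional expectation does not increase this norm. For a function $f$ on $\zo^n$, put
\[
\widehat f(j)=\E[f(X)X_j],\qquad L(f)=\sum_{j=1}^n|\widehat f(j)|.
\]
The majority of a string with sum zero is taken to be $1$. Let $\lambda_w=\mathrm{lcm}(1,\dots,w)$. The order of every permutation of $[w]$ divides $\lambda_w$, and $\lambda_w\le3^w$ \cite{Han72}.

\paragraph{Programs.} A \emph{program} of width $w$ and length $n$ consists of a start state $u_0\in[w]$ and maps $g_j^+,g_j^-:[w]\to[w]$ for $j\in[n]$. Its output on $x$ is $g_n^{x_n}\circ\dots\circ g_1^{x_1}(u_0)$. It is a \emph{permutation program} if all its maps are bijections. It is a \emph{permutation-reset program} if each map is a bijection or is constant. We can fix a bit by replacing both maps at its position with the selected one, and we can lengthen a program by appending identity maps. In both cases the affected bits no longer influence the output.

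\paragraph{Multi-pass streaming algorithms.} We use the model of \cite{BGL24}. An algorithm with $s\ge1$ bits of memory has $w=2^s$ states. Its transitions may depend on $n$, the pass, the position and its randomness. Once the randomness is fixed, each pass is a program of width $w$ that starts where the previous pass ended.

Our lower bounds hold in a stronger model. A \emph{$(k,w)$-tree} is a decision tree of depth at most $k$. Each internal node runs a program of width $w$ on the input and branches on its output, and each leaf is labelled by a sign. Every algorithm allowed in Theorem~\ref{thm:tradeoff} is a distribution over $(k,w)$-trees. Fixing some input bits of a $(k,w)$-tree gives another $(k,w)$-tree.

\paragraph{Two inequalities.} The following facts are standard. Proofs are in Appendix~\ref{app}.

\begin{fact}[\cite{SM67}]\label{fact:amgm}
For finitely many numbers in $[a,b]$, where $a\ge0$, the arithmetic mean exceeds the geometric mean by at least $0$ and at most $(\sqrt b-\sqrt a)^2$.
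\end{fact}

\begin{fact}\label{fact:max}
If $\E\exp(|Z_i|/a)\le M$ for $i=1,\dots,T$, then $\big\|\max_i|Z_i|\big\|_q\le a(\ln(TM)+q)$ for all $q\ge1$.
\end{fact}

\section{Properties of Permutation and Reset Programs}\label{sec:perm}

Throughout this section, $w\ge2$ and $\lambda=\lambda_w$. Neither of the two bounds below depends on the length of the programs.

\subsection{Permutation Programs}

\begin{lemma}\label{lem:perm}
Let $A\subseteq\zo^n$ be the set of inputs on which $K$ permutation programs of width $w$ have prescribed outputs. If $A$ is nonempty, then
\[
\sum_{j=1}^n\big|\E[X_j\mid A]\big|\ \le\ 2\lambda^2\ln\frac1{\Pr[A]}.
\]
\end{lemma}

\begin{proof}
Run the programs in parallel, and let $Y_j\in\Omega=[w]^K$ be their joint state after $j$ steps. Step $j$ applies one of two permutations $\pi_j^+,\pi_j^-$ of $\Omega$. They act coordinatewise, so the order of $(\pi_j^-)^{-1}\pi_j^+$ divides $\lambda$. Define the forward and backward deficits
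\[
F_j=\ln2-\Ent(X_j\mid Y_{j-1},A),\qquad G_j=\ln2-\Ent(X_j\mid Y_j,A),
\]
where we condition on the event that $A$ occurs.

The state $Y_{j-1}$ is a function of $X_{<j}$, so $F_j\le\ln2-\Ent(X_j\mid X_{<j},A)$. On $A$, the state $Y_j$ is a function of $X_{>j}$, because we can run the programs backwards from their prescribed outputs. So $G_j\le\ln2-\Ent(X_j\mid X_{>j},A)$. Since $n\ln2-\Ent(X\mid A)=\ln(1/\Pr[A])$, the chain rule in the two directions gives
\[
\sum_j(F_j+G_j)\le2\ln\frac1{\Pr[A]}.
\]
It remains to prove, for each $j$, that
\begin{equation}\label{eq:onestep}
\big|\E[X_j\mid A]\big|\le\lambda^2(F_j+G_j).
\end{equation}

Form a bipartite multigraph on a left and a right copy of $\Omega$. For each sign $\sigma$, join the left vertex $u$ to the right vertex $v=\pi_j^\sigma(u)$ by an edge of sign $\sigma$. Give this edge the weight $\Pr[Y_{j-1}=u,\,X_j=\sigma\mid A]$. The weight factors as $\phi(u)\psi(v)$, where $\phi(u)=\Pr[Y_{j-1}=u]/(2\Pr[A])$ and $\psi(v)$ is the probability that steps $j+1,\dots,n$ lead from $v$ to the prescribed outputs. The total weight of the $+$ edges minus that of the $-$ edges is $\E[X_j\mid A]$.

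Each vertex $v$ meets one $+$ edge and one $-$ edge. Call their weights $a_v$ and $b_v$. Let $h$ be the binary entropy function. Then $F_j+G_j$ is the sum, over all left and right vertices with $a_v+b_v>0$, of
\[
(a_v+b_v)\Big(\ln2-h\Big(\frac{a_v}{a_v+b_v}\Big)\Big)\ \ge\ \frac{(a_v-b_v)^2}{2(a_v+b_v)}\ \ge\ \frac12\big(\sqrt{a_v}-\sqrt{b_v}\big)^2.
\]
The first step is Pinsker's inequality. Hence
\begin{equation}\label{eq:energy}
\sum_v\big(\sqrt{a_v}-\sqrt{b_v}\big)^2\le2(F_j+G_j).
\end{equation}

The graph is a disjoint union of cycles with alternating signs, one for each cycle of $(\pi_j^-)^{-1}\pi_j^+$. Consider such a cycle $C$. It has $2\ell$ edges for some $\ell\le\lambda$. Let $m$ and $M$ be its smallest and largest edge weights.

The $+$ edges of $C$ cover each of its vertices once, and so do the $-$ edges. By the factorization, these two sets of weights have the same product, and hence the same geometric mean. By Fact~\ref{fact:amgm}, their sums differ by at most $\ell(\sqrt M-\sqrt m)^2$. Walking once around $C$ shows that
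\[
2(\sqrt M-\sqrt m)\le\sum_{v\in C}\big|\sqrt{a_v}-\sqrt{b_v}\big|.
\]
By Cauchy--Schwarz over the $2\ell$ vertices, the two sums therefore differ by at most
\[
\frac{\ell^2}{2}\sum_{v\in C}\big(\sqrt{a_v}-\sqrt{b_v}\big)^2.
\]
Adding over all cycles and using \eqref{eq:energy} proves \eqref{eq:onestep}.
\end{proof}

\subsection{Adding Resets}

\begin{lemma}\label{lem:reset}
Let $Y$ be the vector of outputs of $K$ permutation-reset programs of width $w$. Let $c_j\in[-1,1]$ and $Z=\E[\sum_jc_jX_j\mid Y]$. Then
\[
\E\exp\Big(\frac{|Z|}{4\lambda^2}\Big)\le w^{3K}.
\]
\end{lemma}

\begin{proof}
We query input bits to find the last reset of each program. Take the programs in turn. For the current program, visit from right to left the positions at which at least one of its two maps is constant. Query the bit at each such position unless it is already known. Stop when the selected map is constant or when no such position remains.

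Each new query ends the current search with probability at least $1/2$. So, given the earlier searches, the number of new queries is stochastically dominated by a geometric variable $G$ with $\Pr[G=i]=2^{-i}$ for $i\ge1$. As $\E(3/2)^G=3$, the total number $Q$ of queries satisfies
\begin{equation}\label{eq:queries}
\E(3/2)^Q\le3^K.
\end{equation}

Let $R$ record the queries and their answers. Given $R$, the other bits are independent and uniform. Moreover, each program is then equivalent to a permutation program. Indeed, if its search found a reset, make the reset value the start state and replace all steps up to and including the reset by identities. In either case, each remaining position has two bijective maps, or has been queried and selects a bijection.

Let $P$ be the conditional probability, given $R$, of the observed value of $Y$. By Lemma~\ref{lem:perm}, the variable $Z'=\E[\sum_jc_jX_j\mid R,Y]$ satisfies $|Z'|\le Q+2\lambda^2\ln(1/P)$. Thus
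\[
\exp\big(|Z'|/4\lambda^2\big)\le(3/2)^QP^{-1/2}.
\]
By Cauchy--Schwarz, $\E[P^{-1/2}\mid R]=\sum_y\sqrt{\Pr[Y=y\mid R]}\le w^{K/2}$. Since $Z=\E[Z'\mid Y]$, Jensen's inequality and \eqref{eq:queries} give $\E\exp(|Z|/4\lambda^2)\le3^Kw^{K/2}\le w^{3K}$.
\end{proof}

\section{Multi-Pass Lower Bound for the Coin Problem}\label{sec:lower}

All our new lower bounds follow from the next theorem.

\begin{theorem}\label{thm:level}
Let $n,w\ge2$. If $f:\zo^n\to\zo$ is computed by a $(k,w)$-tree, then $L(f)\le\Delta$, where $\Delta$ is as in Theorem~\ref{thm:tradeoff}.
\end{theorem}

The proof is an induction on the width. Fix $k$, a length $N=2^d$ and an exponent $q\ge1$. For $r\ge1$ define
\[
\Lambda_r=\sup\ \Big\|\,\E\Big[\sum_{j=1}^Nc_jX_j\ \Big|\ Y\Big]\Big\|_q,\qquad
\Gamma_r=4\lambda_r^2\big(3kr\ln r+\ln(2N)+q\big).
\]
The supremum is over all $c_j\in[-1,1]$ and all output vectors $Y$ of $k$ programs of width $r$ and length $N$. By padding, $\Lambda_r$ also bounds the same norm for shorter programs. A program of width $1$ has a constant output, so $\Lambda_1=0$.

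\begin{lemma}\label{lem:step}
For every $r\ge2$, we have $\Lambda_r\le\Gamma_r\big(1+4(d+1)\Lambda_{r-1}\big)$.
\end{lemma}

We prove the lemma in Section~\ref{sec:step}, after deducing the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Take $d=\lceil\log n\rceil$ and $q=k\log w$. Since $\Gamma_r$ increases with $r$, Lemma~\ref{lem:step} gives $\Lambda_w\le(5(d+1)\Gamma_w)^{w-1}$.

Let $c_j$ be the sign of $\widehat f(j)$ and let $S=\sum_jc_jX_j$, so that $L(f)=\E[f(X)S]$. The event $A$ of reaching a given leaf is determined by the outputs of the at most $k$ programs on the path to that leaf. H\"older's inequality therefore gives $|\E[S\mathbf 1_A]|\le\Lambda_w\Pr[A]^{1-1/q}$. There are at most $w^k=2^q$ leaves, so by concavity
\[
L(f)\le\Lambda_w\sum_A\Pr[A]^{1-1/q}\le2\Lambda_w\le\big(10(d+1)\Gamma_w\big)^{w-1}.
\]
Finally, $d+1\le3\log n$ and $\Gamma_w\le16w^29^w(k+\log n)$. As $480w^29^w\le400^w$ for $w\ge2$, the right side is at most $\Delta$.
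\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}

Fix $k$ programs of width $r$ with output vector $Y$, and fix coefficients $c_j\in[-1,1]$. For $0\le i\le d$, let $\D_i$ be the partition of $[N]$ into consecutive blocks of length $2^i$. For a block $B$, write $X_B$ for its bits and put $S_B=\sum_{j\in B}c_jX_j$.

\subsubsection{Hole Maps}

For $g:[r]\to[r]$, define $\widetilde g=g$ if $g$ is a bijection. Otherwise, let $\widetilde g$ be the constant map whose value is the smallest state outside the image of $g$. In both cases, $u\ne v$ implies $g(u)\ne\widetilde g(v)$.

Consider one of the programs. Let $g_B$ be the composition of the maps $g_j^{X_j}$ over $j\in B$, in stream order. Let $h_B$, the \emph{hole map} of $B$, be the same composition with each map $g$ replaced by $\widetilde g$. By induction along the block,
\begin{equation}\label{eq:hole}
u\ne v\quad\Longrightarrow\quad g_B(u)\ne h_B(v).
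\end{equation}

Let $H_B$ be the list of the hole maps of $B$ for all $k$ programs. It is a function of $X_B$. If $B$ has halves $B'$ and $B''$, then $H_B$ is a function of $(H_{B'},H_{B''})$. Put
\[
Z_B=\E[S_B\mid H_B].
\]
The list $H_B$ is the output vector of $kr$ permutation-reset programs on $X_B$, one for each original program and each start state. There are fewer than $2N$ blocks in all, so Lemma~\ref{lem:reset} and Fact~\ref{fact:max} give
\begin{equation}\label{eq:maxZ}
\Big\|\max_B|Z_B|\Big\|_q\le\Gamma_r.
\end{equation}

\subsubsection{Decomposing the Sum}

For a singleton $B=\{j\}$, let $U_B=c_jX_j$. For a block with halves $B'$ and $B''$, let $U_B=Z_{B'}+Z_{B''}$. Since the halves are independent, this equals $\E[S_B\mid H_{B'},H_{B''}]$. In both cases $U_B$ is a function of $X_B$, and
\begin{equation}\label{eq:U}
\E[U_B\mid H_B]=Z_B,\qquad\Big\|\max_{B\in\D_i}|U_B|\Big\|_q\le2\Gamma_r\quad(0\le i\le d).
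\end{equation}
The norm bound follows from \eqref{eq:maxZ} for $i\ge1$ and from $|c_j|\le1$ for $i=0$. For $i\ge1$ we have $\sum_{B\in\D_i}U_B=\sum_{B\in\D_{i-1}}Z_B$. Telescoping gives
\begin{equation}\label{eq:telescope}
S_{[N]}=Z_{[N]}+\sum_{i=0}^dW_i,\qquad\text{where }W_i=\sum_{B\in\D_i}(U_B-Z_B).
\end{equation}

\subsubsection{Bounding One Scale}

\begin{claim}\label{cl:scale}
For each $0\le i\le d$, we have $\|\E[W_i\mid Y]\|_q\le4\Gamma_r\Lambda_{r-1}$.
\end{claim}

\begin{proof}
All blocks in this proof belong to $\D_i$. We generate $X$ as follows, independently for each block $B$.
\begin{enumerate}
\item Sample $H_B$ from its distribution.
\item Sample two strings $X_B^+$ and $X_B^-$ independently from the law of $X_B$ given $H_B$.
\item Sample a uniform sign $\xi_B$, and set $X_B=X_B^{\xi_B}$ and $X'_B=X_B^{-\xi_B}$.
\end{enumerate}
Each of $X$, $X^+$ and $X^-$ is uniform on $\zo^N$. Let $\mathcal E$ denote everything sampled in the first two steps, and put $b_B=U_B(X_B^+)-U_B(X_B^-)$. These coefficients are determined by $\mathcal E$, and \eqref{eq:U} gives
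\begin{equation}\label{eq:b}
\Big\|\max_B|b_B|\Big\|_q\le4\Gamma_r.
\end{equation}

Given $X$, the unused string $X'_B$ is a fresh sample from the law of $X_B$ given $H_B$. So $\E[U_B(X'_B)\mid X]=Z_B$ by \eqref{eq:U}. Also $U_B(X_B)-U_B(X'_B)=b_B\xi_B$. Therefore $W_i=\E[\sum_Bb_B\xi_B\mid X]$. Since $Y$ is a function of $X$,
\begin{equation}\label{eq:sym}
\big\|\E[W_i\mid Y]\big\|_q=\Big\|\E\Big[\sum_Bb_B\xi_B\ \Big|\ Y\Big]\Big\|_q\le\Big\|\E\Big[\sum_Bb_B\xi_B\ \Big|\ Y,\mathcal E\Big]\Big\|_q.
\end{equation}

Now fix $\mathcal E$. The signs $\xi_B$ are still independent and uniform. We show that each of the $k$ programs, as a function of these signs, has width $r-1$. List the blocks in order as $B_1,\dots,B_m$. Choose a state $v_0$ different from the start state of the program, and set $v_\ell=h_{B_\ell}(v_{\ell-1})$ for $\ell\in[m]$. These states are determined by $\mathcal E$. The two strings $X_{B_\ell}^\pm$ have the same hole map. By \eqref{eq:hole}, the map $g_{B_\ell}$ therefore sends $[r]\setminus\{v_{\ell-1}\}$ into $[r]\setminus\{v_\ell\}$ for both values of $\xi_{B_\ell}$.

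Identify each set $[r]\setminus\{v_\ell\}$ with $[r-1]$. Up to this relabelling, $Y$ is the output vector of $k$ programs of width $r-1$ on the input $(\xi_{B_1},\dots,\xi_{B_m})$. By the definition of $\Lambda_{r-1}$ and scaling, the $q$-norm of $\E[\sum_Bb_B\xi_B\mid Y,\mathcal E]$ conditional on $\mathcal E$ is at most $\Lambda_{r-1}\max_B|b_B|$. Average the $q$-th power of this bound over $\mathcal E$, and apply \eqref{eq:b} and \eqref{eq:sym}.
\end{proof}

To finish, take the conditional expectation of \eqref{eq:telescope} given $Y$. The first term has norm at most $\Gamma_r$ by \eqref{eq:maxZ}. Each of the other $d+1$ terms has norm at most $4\Gamma_r\Lambda_{r-1}$ by Claim~\ref{cl:scale}. This proves Lemma~\ref{lem:step}. \qed

\subsection{Majority and Biased Coins}

We now apply Theorem~\ref{thm:level} to restrictions of $f$. Both arguments use standard identities. For the step from first-level Fourier coefficients to biased coins, see \cite{Agr20}.

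\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
By averaging over the randomness, it suffices to consider a function $f$ computed by one $(k,w)$-tree. If $R$ fixes some of the bits, the restricted function $f_R$ satisfies $L(f_R)\le\Delta$.

\emph{Part 1.} Let $g$ be the majority function. Reveal the input bits one by one in a uniformly random order, and let $R_m$ be the restriction reached when $m$ bits are still free. If bit $j$ is revealed next, the conditional expectations of $f$ and $g$ change by $X_j\widehat{f_{R_m}}(j)$ and $X_j\widehat{g_{R_m}}(j)$. Martingale increments at different times are orthogonal, so
\[
\mathrm{Cov}(f,g)=\sum_{m=1}^n\frac1m\,\E\sum_{j\text{ free}}\widehat{f_{R_m}}(j)\,\widehat{g_{R_m}}(j).
\]
Since $g$ is symmetric and monotone, $\widehat{g_{R_m}}(j)$ takes a common value $\gamma(R_m)\ge0$ at all free $j$. The inner sum is thus at most $\Delta\gamma(R_m)$. Averaging over the values of the fixed bits gives $\E\gamma(R_m)=\widehat g(1)$, which is at most $1/\sqrt n$ by symmetry and Parseval's identity. Hence $\mathrm{Cov}(f,g)\le\Delta(1+\ln n)/\sqrt n$. Also $|\E g|=\Pr[\sum_jX_j=0]\le1/\sqrt n$. It follows that
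\[
\Pr[f=g]=\frac12+\frac{\E[fg]}2\le\frac12+\frac{1+\Delta(1+\ln n)}{2\sqrt n}\le\frac12+\frac{2\Delta\log n}{\sqrt n}.
\]

\emph{Part 2.} By symmetry, assume $\beta\ge0$. Let $\E_t$ denote expectation over independent bits of mean $t\in[0,\frac12]$. Let $\partial_jf$ be half the difference between the values of $f$ at $x_j=1$ and at $x_j=-1$. Bits of mean $t$ can be generated by a random restriction $R$ that fixes each bit to $1$ with probability $t$ and leaves the others uniform. Thus
\[
\frac{d}{dt}\E_tf=\sum_j\E_t[\partial_jf]=\frac1{1-t}\,\E_R\sum_{j\text{ free}}\widehat{f_R}(j).
\]
This is at most $2\Delta$ in absolute value. The acceptance probability is $(1+\E_tf)/2$, and integrating from $0$ to $\beta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Let $w=2^s$. Under either hypothesis, Theorem~\ref{thm:tradeoff} gives $\Delta=\Omega(n^c/\log n)$. On the other hand,
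\[
\log\Delta=O\big(w^2+w\log2k+w\log\log n\big).
\]
So one of these three terms is $\Omega(\log n)$. If it is the first or the third, then $w=\Omega(\sqrt{\log n})$. If it is the second, then $w=\Omega(\log n/\log2k)$. This proves the bound on $s$. For constant $w$, the same lower bound on $\Delta$ gives $k+\log n=\Omega(n^{c/(w-1)}/\log^2n)$, and hence $k\ge n^{c/w}$ for large $n$.
\end{proof}

\subsection{Data Stream Application}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $m=\lfloor n/2\rfloor$ and $b=\lceil\sqrt m\log m\rceil$. Give the algorithm $b$ insertions followed by $m$ independent updates in $\zo$, whose mean is either $0$ or $m^{-1/20}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every partial sum of these updates is within $b$ of its expectation. The counter then never becomes negative. Its final value is at most $2b$ in the first case and at least $m^{19/20}$ in the second.

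For large $n$, the ratio $m^{19/20}/(2b)$ exceeds $n^{2/5}$. So the estimate distinguishes the two cases with advantage $\frac13-o(1)$. The fixed prefix can be absorbed into the first transition of each pass. Corollary~\ref{cor:lower}, applied to streams of length $m$, now gives $s\ge\min\{\frac12,\varepsilon\}\log\log n-O(1)$.
\end{proof}

\section{Upper Bound for the Coin Problem}\label{sec:upper}

The algorithm recovers the leading digits of the sum from its residues modulo small primes. This idea is well known \cite{DMS94}, and Sinha and Thathachar \cite{ST97} used residues to build small branching programs for threshold functions. We include a proof to obtain the dependence on $k$.

\begin{proposition}\label{prop:upper}
For all large $n$ and all $k\ge1$, there is a deterministic $k$-pass algorithm with $\frac{\log n}{2k}+O(\log\log n)$ bits of memory that estimates $S=\sum_jX_j$ within $\sqrt n/\log n$ whenever $|S|\le\sqrt n\log n$.
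\end{proposition}

\begin{proof}
Let $p_1<\dots<p_r$ be the shortest initial segment of the primes whose product $P$ is at least $4\sqrt n\log n$. By Chebyshev's estimate, $r\le p_r=O(\log n)$, and so $P=O(\sqrt n\log^2n)$. Choose integers $a_i$ with $\sum_ia_iP/p_i=1$. Then
\begin{equation}\label{eq:crt}
\frac SP\equiv\sum_{i=1}^r\frac{a_i\,(S\bmod p_i)}{p_i}\pmod1.
\end{equation}

Group the primes greedily, closing a group as soon as its product reaches $P^{1/k}$. This gives at most $k$ groups, each with product at most $P^{1/k}p_r$. For each group, use one pass to compute $S$ modulo the product of its primes. At the end of that pass, add the group's terms in \eqref{eq:crt} to an accumulator modulo $1$. Round each term to a multiple of $1/T$, where $T=\lceil\log^5n\rceil$. The residue, the accumulator and the group index take $\frac{\log n}{2k}+O(\log\log n)$ bits in total.

The final accumulator is within $r/T$ of $S/P$ modulo $1$, and $|S/P|\le\frac14$. Take its representative in $[-\frac12,\frac12)$ and multiply by $P$. The result is within $Pr/T=O(\sqrt n/\log^2n)$ of $S$.
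\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For uniform bits, $\sqrt n/\log n<|S|\le\sqrt n\log n$ with probability $1-O(1/\log n)$. In that case the sign of the estimate in Proposition~\ref{prop:upper} is the majority. This proves the upper bound.

For the lower bound, Corollary~\ref{cor:lower} with $c=\frac14$ gives $s\ge\min\{\frac12,\varepsilon\}\log\log n-O(1)$. If $k<\log n$, Theorem~\ref{thm:old} also gives $s=\Omega(\frac{\log n}k)$. If $k\ge\log n$, the term $\frac{\log n}{k}$ is at most $1$.
\end{proof}

The bound for biased coins is also tight once there are enough passes. Fix $0<c<\frac12$, and apply Proposition~\ref{prop:upper} to the first $m=\lceil n^{2c}\log n\rceil$ bits. With probability $1-o(1)$, their sum is $o(\sqrt{m\log n})$ under mean $0$ and $(1+o(1))\sqrt{m\log n}$ under mean $n^{-c}$. The estimate separates these cases. So detecting bias $n^{-c}$ takes $\Theta(\log\log n)$ bits whenever $\log n\le k\le2^{(\log n)^{1-\varepsilon}}$.

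\appendix
\section{Omitted Proofs in Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:amgm}]
The lower bound is the AM--GM inequality. The upper bound is clear if $a=0$, so let $a>0$. Every $x\in[a,b]$ satisfies $x+ab/x\le a+b$. Averaging gives $A+ab/H\le a+b$, where $A$ and $H$ are the arithmetic and harmonic means. Hence
\[
A-H\le a+b-\Big(\frac{ab}H+H\Big)\le a+b-2\sqrt{ab}.
\]
The geometric mean is at least $H$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:max}]
By Markov's inequality and a union bound, $\Pr[\max_i|Z_i|>a(\ln(TM)+u)]\le e^{-u}$ for all $u\ge0$. So $\max_i|Z_i|$ is stochastically dominated by $a(\ln(TM)+E)$, where $E$ is an exponential variable of mean $1$. The claim follows from $\|E\|_q\le q$.
\end{proof}

\end{document}
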